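\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{An Asymptotically Optimal Inversion Formula\\ for Orlicz Norms with Close Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M$ be an Orlicz function with $p\le tM'(t)/M(t)\le q$, where $p,q$ stay in a compact subset of $(1,\infty)$ and $\delta=1/p-1/q\to0$. We determine the least distortion, in the worst case over $M$, with which $\E\max_{i\le n}|x_iX_i|$ can represent $\norm{x}_M$. For $n\ge\log^{20}(1/\delta)$ it is $1+(\pi^2/2+o(1))\,\delta/\Lambda$. Here $\Lambda=\log\frac1\delta$ for iid random variables and $\Lambda=\log(\frac1\delta+\frac1{n\delta^2})$ for arbitrary ones. For $p,q$ in a compact subset of $(1,2)$ the same holds for $\E|\sum x_iX_i|$, that is, for embeddings of $\ell_M^n$ into $L_1$.
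\end{abstract}

\section{Introduction}

Averages of weighted maxima behave like Orlicz norms. Kwapie\'n and Sch\"utt \cite{KS} proved this for averages over permutations, and Gordon, Litvak, Sch\"utt and Werner \cite{GLSW} for independent identically distributed (iid) random variables. Christensen, Prochno and Riemer \cite{CPR} solved the inverse problem. If $M$ is suitably normalized, $M'(0)=0$, and $X_1,\dots,X_n$ are iid with $\mathbb P(X_i>1/t)=tM'(t)-M(t)$, then
\begin{equation}\label{eq:cpr}
c_1\norm{x}_M\le \E\max_{1\le i\le n}|x_iX_i|\le c_2\norm{x}_M,\qquad x\in\R^n,
\end{equation}
with absolute constants. The formula was extended in \cite{ACPP} to $\ell_p$-sums and Musielak--Orlicz norms. The parallel problem for $\E|\sum x_iX_i|$ is that of embedding $\ell_M^n$ into $L_1$. Up to constants it was solved by Bretagnolle and Dacunha-Castelle \cite{BD} and by Sch\"utt \cite{S}, and the uniqueness of the distribution is studied in \cite{ASZ}.

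These results are isomorphic. Already for $M(t)=t^p$, where the formula of \cite{CPR} gives a Pareto law, the vectors $(1,0,\dots,0)$ and $(1,\dots,1)$ force $c_2/c_1\ge1/\Gamma(2-1/p)>1$ as $n\to\infty$. On the other hand, Fr\'echet variables generate the $\ell_p$-norm exactly through maxima (see \cite{Mo}), and $p$-stable variables do so through sums when $1<p<2$. We therefore ask how small the best possible inversion formula can make $c_2/c_1$ when the local exponent of $M$ varies in a short interval.

Let $\mathcal K(p,q)$ be the class of Orlicz functions with
$$
p\le \frac{tM'(t)}{M(t)}\le q\qquad\text{for } 0<t<M^{-1}(1),
$$
and put $\delta=1/p-1/q$. For an integrable random vector $X=(X_1,\dots,X_n)$ we consider two cases:
$$
N_X(x)=\E\max_{1\le i\le n}|x_iX_i|\quad\text{(maxima)},\qquad
N_X(x)=\frac\pi2\,\E\Big|\sum_{i=1}^nx_iX_i\Big|\quad\text{(sums)}.
$$
The factor $\pi/2$ is only for convenience. The \emph{distortion} of $X$ is the least $D$ such that $c\norm{\cdot}_M\le N_X\le cD\norm{\cdot}_M$ on $\R^n$ for some $c>0$. Let $D_n(M)$ be its infimum over all $X$, and $D_n^{\rm iid}(M)$ its infimum over $X$ with iid coordinates. Let $D_n(p,q)$ and $D_n^{\rm iid}(p,q)$ be the suprema of these numbers over $M\in\mathcal K(p,q)$.

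\begin{thm}\label{main}
Let $I$ be a compact interval, contained in $(1,\infty)$ in the case of maxima and in $(1,2)$ in the case of sums. As $\delta\to0$, uniformly for $p<q$ in $I$ and $n\ge\log^{20}(1/\delta)$,
\begin{align}
D_n^{\rm iid}(p,q)&=1+\Big(\frac{\pi^2}2+o(1)\Big)\frac{\delta}{\log\frac1\delta},\label{eq:iid}\\
D_n(p,q)&=1+\Big(\frac{\pi^2}2+o(1)\Big)\frac{\delta}{\log\big(\frac1\delta+\frac1{n\delta^2}\big)}.\label{eq:dep}
\end{align}
The upper bounds hold for all $n\ge1$. The one in \eqref{eq:iid} is achieved by a distribution that does not depend on $n$.
\end{thm}

Comparing $\norm{\cdot}_M$ with the $\ell_p$-norm gives only the distortion $n^\delta$. An infinitely divisible law built directly from $M$, in the spirit of \cite{BD}, gives $1+O(\delta)$; see Remark \ref{rem:b0}. The theorem says that one can gain a logarithm over this and no more, and it identifies the constant. It also shows how much is lost by insisting on iid variables. For $n\ge1/\delta$ nothing is lost to first order. For $n\approx\delta^{-\gamma}$ with $0<\gamma<1$, dependent variables reduce the worst-case error by the factor $2-\gamma$. We do not treat the endpoint $p=1$, or the endpoint $q=2$ for sums.

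The proofs use several classical ideas. Our random variables are Poisson series as in \cite{LWZ}. Their intensity comes from a deconvolution with a frequency cutoff, and logarithmic rates are familiar in such problems \cite{F}. The cutoff is the one behind the approximation theorem of Favard, Akhiezer and Krein. For the lower bound we use sampling with replacement as in \cite{DF}. It gives a finite-dimensional substitute for the de Finetti type representations of symmetric norms in \cite{BD} and \cite{Mai}. We then count the zeros of an analytic function.

\section{Preliminaries}

An Orlicz function is a convex function $M:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Its right derivative is $M'$. The space $\ell_M^n$ is $\R^n$ with the norm
$$
\norm{x}_M=\inf\Big\{t>0:\sum_{i=1}^nM(|x_i|/t)\le1\Big\}.
$$
Throughout, $\kappa\in(0,1/2)$ is a fixed number that tends to $0$ at the end of each proof. The constants $c,C$, and those implied by $O(\cdot)$, depend only on $I$ and $\kappa$. We always assume that $\delta$ is small in terms of $I$ and $\kappa$. We put
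$$
r=\frac{p+q}2,\qquad \eps=\frac{q-p}{2}\le\frac{r^2\delta}{2},\qquad L=\log\frac1\delta .
$$
We write $\Lambda$ for the logarithm in \eqref{eq:iid} or in \eqref{eq:dep}, whichever is being proved. Thus $L\le\Lambda\le2L+1$.

Maxima and sums can be treated together. Let $(\sigma_l)$ be independent random signs, and define
\begin{align*}
\Phi(t)&=\mathbf 1_{\{t>1\}}, & [a]&=\max_l|a_l| &&\text{for maxima},\\
\Phi(t)&=1-\cos t, & [a]&=\frac\pi2\,\E\Big|\sum_l\sigma_la_l\Big| &&\text{for sums}.
\end{align*}
Here $a=(a_l)$ is a null sequence in the first case and a square summable sequence in the second. In both cases
\begin{equation}\label{eq:bracket}
[a]=\int_0^\infty\Big(1-\prod_l\big(1-\Phi(t|a_l|)\big)\Big)\frac{dt}{t^2}.
\end{equation}
With $t^{-1-\beta}$ in place of $t^{-2}$ one obtains a constant multiple of $\max|a_l|^\beta$, respectively of $\E|\sum\sigma_la_l|^\beta$ if $0<\beta<2$.

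The Mellin transform $\Phi^*(z)=\int_0^\infty\Phi(t)t^{-z-1}dt$ equals $1/z$ for maxima ($\re z>0$). For sums it equals $\pi/\big(2\Gamma(z+1)\sin\frac{\pi z}2\big)$ ($0<\re z<2$). Let $Z$ and $W$ be independent real random variables with densities
$$
\frac{r}{\Gamma(1-1/r)}\,e^{(r-1)y}\exp(-e^{ry})\qquad\text{and}\qquad\frac{\Phi(e^{-y})e^{ry}}{\Phi^*(r)},
$$
and let $Y=Z+W$. These variables have exponential tails, uniformly for $r\in I$. On the imaginary axis,
$$
\phi(z):=\E e^{zY}=\frac{\Gamma(1-1/r+z/r)}{\Gamma(1-1/r)}\cdot\frac{\Phi^*(r+z)}{\Phi^*(r)} .
$$
So $1/\phi$ extends holomorphically to $\re z>-r-1$. By Stirling's formula, $1/\Phi^*(r+z)$ grows only polynomially in vertical strips, and
\begin{equation}\label{eq:stirling}
|1/\phi(z)|\le C(1+|z|)^Ce^{\pi|\im z|/(2r)},\qquad -r-\tfrac12\le\re z\le1 .
\end{equation}

We need two standard formulas for a Poisson process $\Pi$ with intensity $\nu$; see \cite[Chapters 3 and 4]{LP}. If $|u|\le1$ and the functions $1-u$ and $b$ are $\nu$-integrable, then
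\begin{align}
\E\prod_{s\in\Pi}u(s)&=e^{-\int(1-u)\,d\nu},\label{eq:P1}\\
\E\Big[\Big(\sum_{s\in\Pi}b(s)-\int b\,d\nu\Big)\prod_{s\in\Pi}u(s)\Big]&=-e^{-\int(1-u)\,d\nu}\int b\,(1-u)\,d\nu .\label{eq:P2}
\end{align}
The second follows from the first and Mecke's formula.

We also use the following classical result, for which we refer to Vaaler \cite{V}.

\begin{thm}\label{vaaler}
There is an entire function $B$ of exponential type $1$, real on $\R$, such that $\int_\R|\sgn v-B(v)|\,dv=\pi$.
\end{thm}

For a real Schwartz function $J$ with $\int J=1$ put
$$
e(J)=\int_\R\Big|\mathbf 1_{\{v>0\}}-\int_{-\infty}^vJ\Big|\,dv .
$$
If $k$ is $\eps$-Lipschitz, then $k-k*J$ is the convolution of $k'$ with the function inside the absolute value. Hence
\begin{equation}\label{eq:lip}
\norm{k-k*J}_\infty\le\eps\, e(J).
\end{equation}

\begin{lem}\label{kernel}
For every $\omega\ge C$ there is a real Schwartz function $J$ with $\int J=1$ and $e(J)\le(\pi/2+2\kappa)/\omega$, such that $\tilde J(z)=\int J(v)e^{-zv}dv$ is entire and
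$$
|\tilde J(z)|\le C\omega\exp\big(-\tfrac14(|\im z|-\omega)_+^2\big),\qquad|\re z|\le r+1 .
$$
\end{lem}

\begin{proof}
Take $J_1$ with $\int J_1=1$ whose Fourier transform is smooth, even, non-negative and supported in $[-1,1]$. The function $U(v)=\frac12(1+B(v))-\int_{-\infty}^vJ_1$ is integrable and of exponential type at most $1$. By the Paley--Wiener theorem its spectrum lies in $[-1,1]$.

The functions $U_\eta(v)=U((1-\eta)v)J_1(\eta v)/J_1(0)$ are Schwartz functions with spectrum in $[-1,1]$, and $U_\eta\to U$ in $L_1$ as $\eta\to0$. So for small $\eta$, the function $J_0=J_1+U_\eta'$ has integral $1$, spectrum in $[-1,1]$ and $e(J_0)\le\pi/2+\kappa$.

Let $J(v)=c_\omega\,\omega J_0(\omega v)e^{-v^2}$, with $c_\omega$ chosen so that $\int J=1$. As $\omega\to\infty$, we have $c_\omega\to1$ and
$$
|\omega\, e(J)-e(J_0)|\le\int|vJ_0(v)|\,\big|c_\omega e^{-v^2/\omega^2}-1\big|\,dv\to0 .
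$$
Finally, Fourier inversion for $J_0$ gives
$$
\tilde J(z)=\frac{c_\omega}{2\sqrt\pi}\int_{-\omega}^\omega\widehat{J_0}(\xi/\omega)\,e^{(z-i\xi)^2/4}\,d\xi,
$$
and the bound on $\tilde J$ follows.
\end{proof}

\section{The Inversion Formula}

Let $M\in\mathcal K(p,q)$. Rescaling the argument multiplies the norm by a constant, so we may assume $M(1)=1$. The values beyond $1$ do not affect the norm, and we replace them by $M(s)=s^r$. Convexity is not used in this section. Then
$$
k(v)=\log M(e^v)-rv
$$
is $\eps$-Lipschitz on $\R$ and vanishes on $[0,\infty)$. On $(0,\infty)$ define the measure
$$
d\nu(s)=\frac{M(s)}{\Phi^*(r)}\,\frac{ds}s .
$$
Given Poisson processes $\Pi_1,\dots,\Pi_n$ with intensity at most $2\nu$, and independent signs, we put
\begin{equation}\label{eq:X}
X_i=\max_{s\in\Pi_i}\frac1s\quad\text{for maxima},\qquad X_i=\sum_{s\in\Pi_i}\frac{\sigma_{i,s}}{s}\quad\text{for sums}.
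\end{equation}
These are well defined: $\nu$ is finite on bounded sets, and for sums $\int_1^\infty s^{-2}d\nu<\infty$ because $r<2$.

We shall perturb $\nu$ to $(1+b(\log s))\,d\nu(s)$ with a bounded measurable function $b$. Write
$$
G_x(t)=\sum_i\int\Phi(t|x_i|/s)\,d\nu(s),\qquad H_x(t)=\sum_i\int\Phi(t|x_i|/s)\,b(\log s)\,d\nu(s),
$$
and
$$
\mathcal N(x)=\int_0^\infty\big(1-e^{-G_x-H_x}\big)\frac{dt}{t^2},\qquad
\mathcal L(x)=\int_0^\infty\big(1-e^{-G_x}+H_xe^{-G_x}\big)\frac{dt}{t^2}.
$$
Independent variables will generate $\mathcal N$. Dependent ones will generate its linearization $\mathcal L$, up to a negligible error. The first lemma computes both quantities, uniformly in the dimension.

\begin{lem}\label{linear}
Let $|b|\le\theta\le1/2$ and $R(v)=\E(k+b)(v+Y)-k(v)$. If $\norm x_M=1$, then
\begin{align*}
\mathcal L(x)&=\Gamma(1-1/r)\Big(1+\frac1r\sum_{x_i\ne0}M(|x_i|)\,R(\log|x_i|)\Big)+O(\eps^2+\eps\theta),\\
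\mathcal N(x)&=\mathcal L(x)+O(\theta^2).
\end{align*}
\end{lem}

\begin{proof}
Since $\sum M(|x_i|)=1$, we can choose a random index $i$ with probability $M(|x_i|)$, independently of $Z$ and $W$. Let $V=\log|x_i|$ and $\xi_y=k(V+y+W)-k(V)$. The definition of $W$ and the identity $|x_i|^r=M(|x_i|)e^{-k(\log|x_i|)}$ give
$$
G_x(e^y)=e^{ry}A_y,\qquad H_x(e^y)=e^{ry}B_y,
$$
where $A_y=\E e^{\xi_y}$ and $B_y=\E\, e^{\xi_y}b(V+y+W)$.

We have $|\xi_y|\le\eps(|y|+|W|)$, and $W$ has exponential tails. Hence
\begin{equation}\label{eq:A}
\tfrac12e^{-\eps|y|}\le A_y\le2e^{\eps|y|},\qquad|B_y|\le\theta A_y .
\end{equation}
With $\rho(y)=(1+|y|)^2e^{\eps|y|}$ we also have $A_y-1=O(\eps\rho)$ and
\begin{equation}\label{eq:AB}
A_y-1+B_y=\E\big[(k+b)(V+y+W)-k(V)\big]+O\big((\eps^2+\eps\theta)\rho\big).
\end{equation}

Put $g_y(a)=(1-\exp(-ae^{ry}))e^{-y}$. The substitution $t=e^y$ shows that
$$
\mathcal N(x)=\int_\R g_y(A_y+B_y)\,dy,\qquad \mathcal L(x)=\int_\R\big(g_y(A_y)+g_y'(A_y)B_y\big)\,dy .
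$$
The numbers $1$, $A_y$ and $A_y+B_y$ are all at least $\frac14e^{-\eps|y|}$. For $a$ in this range,
$$
|g_y''(a)|\le e^{(2r-1)y}\exp\big(-\tfrac14e^{ry-\eps|y|}\big),
$$
and the integral of the right-hand side against $\rho^2$ is at most $C$. Taylor's formula therefore gives $\mathcal N-\mathcal L=O(\theta^2)$ and
$$
\mathcal L(x)=\int g_y(1)\,dy+\int g_y'(1)(A_y-1+B_y)\,dy+O(\eps^2+\eps\theta).
$$
The first integral equals $\Gamma(1-1/r)$. The function $y\mapsto g_y'(1)$ is $\Gamma(1-1/r)/r$ times the density of $Z$. Now insert \eqref{eq:AB}.
\end{proof}

So we have to make $R$ small with a small $b$. The next lemma does this by inverting the convolution with the law of $Y$ up to a frequency $\omega$.

\begin{lem}\label{deconv}
Let $\omega\ge C$, let $J$ be as in Lemma \ref{kernel}, and define
\begin{equation}\label{eq:formula}
b=k*\Psi-k,\qquad\Psi(v)=\frac1{2\pi i}\int_{\re z=0}\frac{\tilde J(z)}{\phi(z)}\,e^{zv}\,dz .
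\end{equation}
Then $b$ is real and, for all $v\in\R$,
$$
|R(v)|\le\Big(\frac\pi2+2\kappa\Big)\frac\eps\omega,\qquad|b(v)|\le C\eps\,\omega^Ce^{\pi\omega/(2r)}\,e^{-(r+1/2)v_+}.
$$
\end{lem}

\begin{proof}
The function $\Psi$ is real by conjugate symmetry. Fubini's theorem and Fourier inversion give $\E\Psi(v+Y)=J(v)$.

By \eqref{eq:stirling} and Lemma \ref{kernel} we may move the line of integration to $\re z=-r-1/2$ or to $\re z=1$. With $\Theta=C\omega^Ce^{\pi\omega/(2r)}$ this yields
$$
|\Psi(v)|\le\Theta e^{-(r+1/2)v}\quad(v\ge0),\qquad|\Psi(v)|\le\Theta e^{v}\quad(v\le0).
$$
In particular $\Psi$ is integrable, $\int\Psi=\int J=1$, and $R=k*J-k$. So the first estimate follows from \eqref{eq:lip}.

For every $v$ we have $|b(v)|\le\eps\int|y\Psi(y)|\,dy\le C\eps\Theta$. For $v\ge0$ we use that $k$ vanishes on $[0,\infty)$ and obtain
$$
|b(v)|\le\eps\int_v^\infty(y-v)|\Psi(y)|\,dy\le C\eps\Theta e^{-(r+1/2)v}.
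$$
This is the second estimate.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}]
Take $b$ from \eqref{eq:formula} with $\omega=(1-\kappa)r\Lambda/\pi$. Since $L\le\Lambda\le2L+1$, Lemma \ref{deconv} gives
\begin{equation}\label{eq:theta}
|b(v)|\le\theta e^{-(r+1/2)v_+},\qquad\text{where }\theta=\delta^{1+\kappa/3}e^{\Lambda/2},
\end{equation}
and
$$
\frac{\norm R_\infty}r\le E:=\frac{\pi(\pi+4\kappa)}{4(1-\kappa)}\cdot\frac\delta\Lambda .
$$
Note that $\theta\le2\delta^{\kappa/3}$, so that $\eps^2+\eps\theta=o(\delta/L)$. By Lemma \ref{linear},
\begin{equation}\label{eq:L}
\Big|\frac{\mathcal L(x)}{\Gamma(1-1/r)}-1\Big|\le E+o(\delta/L)\qquad\text{if }\norm x_M=1 .
\end{equation}
It suffices to find $X$ such that a constant multiple of $N_X$ equals $\mathcal L+o(\delta/L)$ on the unit sphere. The distortion is then at most $1+2E+o(\delta/L)$, and we let $\kappa\to0$.

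\emph{Independent variables.} Here $\Lambda=L$. Let $\Pi_1,\Pi_2,\dots$ be independent with intensity $(1+b(\log s))\,d\nu(s)$, and define $X_i$ by \eqref{eq:X}. Their law does not depend on $n$. By \eqref{eq:bracket} and \eqref{eq:P1} we have $N_X=\mathcal N$. Since $\theta^2=\delta^{1+2\kappa/3}$, Lemma \ref{linear} gives $N_X=\mathcal L+o(\delta/L)$ on the unit sphere.

This proves the upper bound in \eqref{eq:iid}. It also proves the one in \eqref{eq:dep} for $n\ge1/\delta$, since then the two logarithms differ by at most $\log2$.

\emph{Dependent variables.} Let $n<1/\delta$ and let $\Lambda$ be the logarithm in \eqref{eq:dep}. Then $\theta\sqrt n\le2\delta^{\kappa/3}$. Let $\Pi_1,\dots,\Pi_n$ be independent with the unperturbed intensity $\nu$, and define $X_i$ by \eqref{eq:X}. By \eqref{eq:theta}, $\int|b(\log s)|\,d\nu\le C\theta$. So we may define the centered random variable
$$
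S=\sum_{i=1}^n\Big(\sum_{s\in\Pi_i}b(\log s)-\int b(\log s)\,d\nu(s)\Big).
$$
Our random vector is $X$ under the probability measure with density proportional to $(1+S)_+$. In the following computation, $\E$ refers to the original measure.

Fix $x$ with $\norm x_M=1$, and let $V_x$ be $\max|x_iX_i|$ or $\frac\pi2|\sum x_iX_i|$, according to the case. Put $\beta=(1+\min I)/2\in(1,p)$. By the moment version of \eqref{eq:bracket}, and by \eqref{eq:P1} and \eqref{eq:A},
$$
\E V_x^\beta\le C\int_\R\min\big(1,2e^{ry+\eps|y|}\big)e^{-\beta y}\,dy\le C .
$$
Put $\tau=1/(\theta\sqrt n)\ge\delta^{-\kappa/3}/2$. Since $|\tau b|\le1$, and $e^u-1-u\le u^2$ for $|u|\le1$,
$$
\E e^{\pm\tau S}\le\exp\Big(n\tau^2\int b(\log s)^2\,d\nu\Big)\le C .
$$
In particular $\E|S|V_x<\infty$. Hence \eqref{eq:bracket}, \eqref{eq:P1}, \eqref{eq:P2} and Fubini's theorem give
$$
\E(1+S)V_x=\mathcal L(x).
$$
Let $\beta'$ be the exponent conjugate to $\beta$. As $\tau\ge\beta'$, we have $\E(1+S)_-^{\beta'}\le\E e^{-\tau(1+S)}\le Ce^{-\tau}$. By H\"older's inequality,
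$$
\E(1+S)_+V_x=\mathcal L(x)+O(e^{-\tau/\beta'})=\mathcal L(x)+o(\delta/L).
$$
This proves the upper bound in \eqref{eq:dep}.
\end{proof}

\begin{rem}\label{rem:b0}
For $b=0$ we have $|R|\le\eps\,\E|Y|$. So the unperturbed intensity $\nu$ has distortion $1+O(\delta)$ in every dimension. For $M(t)=t^r$ it produces the Fr\'echet law and the symmetric $r$-stable law. The logarithmic gain comes from the correction \eqref{eq:formula}.
\end{rem}

\section{The Lower Bound}

We shall construct an Orlicz function for which the norm of $(1,\dots,1)\in\R^j$ oscillates rapidly around a power $j^\alpha$. A random vector that follows these oscillations gives rise to an analytic function with many zeros. The next lemma shows that this function is small in a half-plane.

\begin{lem}\label{analytic}
Let $\mu$ be a positive measure on $[0,1]^2$ and
$$
F(z,w)=\int(1-u^zv^w)\,d\mu(u,v),\qquad\text{with }0^0=1 .
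$$
Suppose that $\eta\le1$ and $|F(j,l)-(j+l)^\alpha|\le\eta$ for all integers $j,l\ge0$ with $1\le j+l\le2$. Then $F(z,0)$ and $F(0,z)$ are holomorphic for $\re z>2$. In this half-plane both are bounded in modulus by $2|z|$, and
$$
|F(z,0)-F(0,z)|\le5|z|^2\sqrt\eta .
$$
\end{lem}

\begin{proof}
For $\re z\ge1$ and $u\in[0,1]$ we have $|1-u^z|\le|z|(1-u)$. This gives holomorphy and the first bound. Next,
$$
\int(u-v)^2d\mu=2F(1,1)-F(2,0)-F(0,2)\le4\eta,
$$
and $\int\max(1-u,1-v)^2d\mu\le F(1,0)+F(0,1)\le4$.

The function $\psi(u)=1-u^z-z(1-u)$ satisfies $|\psi'(u)|=|z|\,|1-u^{z-1}|\le|z|^2(1-u)$ for $\re z>2$. By the Cauchy--Schwarz inequality,
$$
\int|\psi(u)-\psi(v)|\,d\mu\le|z|^2\int|u-v|\max(1-u,1-v)\,d\mu\le4|z|^2\sqrt\eta .
$$
Finally, $F(z,0)-F(0,z)=\int(\psi(u)-\psi(v))\,d\mu+z\big(F(1,0)-F(0,1)\big)$, and the last term has modulus at most $2|z|\eta\le|z|^2\sqrt\eta$.
\end{proof}

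\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
We treat \eqref{eq:iid} and \eqref{eq:dep} together, each with its own $\Lambda$. Put
$$
\alpha=\frac12\Big(\frac1p+\frac1q\Big),\quad K=\Big\lceil\frac{(1+\kappa)\Lambda}{\pi^2}\Big\rceil,\quad\Delta=\log\Big(1+\frac1K\Big),\quad\lambda=e^{-\alpha\Delta},
$$
and write $\norm\cdot_*$ for the $\ell_{1/\alpha}$-norm.

\emph{Step 1. The Orlicz function.} Fix a smoothed triangular wave $T$, depending only on $\kappa$, with
$$
T(u+1)=-T(u),\qquad|T'|\le1,\qquad T(0)=\max|T|\ge\frac{1-\kappa}2 .
$$
Let $h(u)=\frac12\delta\Delta\,T(u/\Delta)$ and $h_0=h(0)$. Then $(1-\kappa)\delta\Delta/4\le h_0\le\delta$. Define $M$ by $M(0)=0$ and
$$
M^{-1}(e^{-u})=e^{-\alpha u-h(u)},\qquad u\in\R .
$$
Since $|h'|\le\delta/2$, we have $tM'(t)/M(t)=1/(\alpha+h'(u))\in[p,q]$ at $t=M^{-1}(e^{-u})$.

The derivative of $M^{-1}$ at $e^{-u}$ is $(\alpha+h'(u))e^{(1-\alpha)u-h(u)}$. It increases with $u$, because
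$$
h''+(\alpha+h')(1-\alpha-h')\ge-C\delta L+\frac1q\Big(1-\frac1p\Big)>0 .
$$
So $M^{-1}$ is concave, $M$ is convex, and $M\in\mathcal K(p,q)$. The definition of $M^{-1}$ shows that, for all $x\neq0$,
\begin{equation}\label{eq:close}
e^{-h_0}\le\frac{\norm x_M}{\norm x_*}\le e^{h_0}.
\end{equation}
This ratio equals $e^{h(\log m)}$ if $x$ has exactly $m$ non-zero coordinates, all of the same modulus.

Suppose that some $X$, with iid coordinates in the case of \eqref{eq:iid}, satisfies
\begin{equation}\label{eq:assume}
\norm x_M\le N_X(x)\le e^{2(1-\kappa)h_0}\norm x_M,\qquad x\in\R^n .
\end{equation}
We shall derive a contradiction. Since $X$ can be rescaled, it follows that every distortion is at least
$$
1+2(1-\kappa)h_0\ge1+\Big(\frac{(1-\kappa)^2}{1+\kappa}-o(1)\Big)\frac{\pi^2\delta}{2\Lambda},
$$
and letting $\kappa\to0$ finishes the proof.

\emph{Step 2. Test vectors.} For integers $j,l\ge0$, let $a_1,\dots,a_m$ be the list consisting of $2Kj$ entries $1$ and $2(K+1)l$ entries $\lambda$. By the choice of $\lambda$, $\norm a_*=(2K(j+l))^\alpha$. We only use $1\le j+l\le2K^4$. Then $m\le8K^5$, and $m^3/n=o(1)$ because $n\ge L^{20}$.

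Choose positions $i_1,\dots,i_m$ independently and uniformly in $\{1,\dots,n\}$, independently of $X$. In the iid case take $i_s=s$ instead. Define a random vector $\xi=\xi^{j,l}\in\R^n$ by
$$
\xi_i=\max_{s:\,i_s=i}a_s\quad\text{for maxima},\qquad\xi_i=\sum_{s:\,i_s=i}\sigma_sa_s\quad\text{for sums},
$$
where an empty maximum is $0$. Put $F(j,l)=(2K)^{-\alpha}\,\E N_X(\xi^{j,l})$. By \eqref{eq:bracket},
$$
F(j,l)=(2K)^{-\alpha}\,\E\int_0^\infty\big(1-g(t)^{2Kj}g(\lambda t)^{2(K+1)l}\big)\frac{dt}{t^2}.
$$
Here $g(t)=1-\frac1n\sum_i\Phi(t|X_i|)$ in general, and $g(t)=1-\E\Phi(t|X_1|)$ in the iid case. Since $|g|\le1$ and the exponents are even, $F$ has the form considered in Lemma \ref{analytic}, with $u=g(t)^{2K}$ and $v=g(\lambda t)^{2(K+1)}$.

The same is true of $F_*(j,l)=(2K)^{-\alpha}\,\E\norm{\xi^{j,l}}_*$, because $\norm\cdot_*$ is generated exactly by iid Fr\'echet or symmetric stable variables of index $1/\alpha$.

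Two positions coincide with probability at most $m^2/n$. If none do, $\xi$ is a signed rearrangement of $a$. In any case $\norm\xi_*\le m$. Hence
\begin{equation}\label{eq:Fstar}
F_*(j,l)=(j+l)^\alpha+O(m^3/n),
\end{equation}
with no error in the iid case. By \eqref{eq:close} and \eqref{eq:assume}, $F(j,l)=F_*(j,l)(1+O(\delta))$. So Lemma \ref{analytic} applies to both $F$ and $F_*$, with $\eta=C(\delta+K^3/n)$ in general and $\eta=C\delta$ in the iid case. In both cases $\eta\le CK^3\delta^2e^\Lambda$.

Consider
$$
f(z)=F(z,0)F_*(0,z)-F(0,z)F_*(z,0).
$$
This function is holomorphic for $\re z>2$ and real on $(2,\infty)$. Adding and subtracting $F(0,z)F_*(0,z)$, we get from Lemma \ref{analytic}
\begin{equation}\label{eq:small}
|f(z)|\le20|z|^3\sqrt\eta\le C|z|^3K^{3/2}\,\delta\, e^{\Lambda/2},\qquad\re z>2 .
\end{equation}

\emph{Step 3. Sign changes.} Let $K^2\le j\le2K^4$, and let $\xi$ be $\xi^{j,0}$ or $\xi^{0,j}$. The quotient $\E\norm\xi_M/\E\norm\xi_*$ is an average of $\norm\xi_M/\norm\xi_*$ with weights proportional to $\norm\xi_*$. The event that two positions coincide has weight $O(m^3/n)=o(1)$, and \eqref{eq:close} still holds on it. Since $h(\log(2(K+1)j))=-h(\log(2Kj))$, we obtain
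\begin{align*}
\log\frac{\E\norm{\xi^{j,0}}_M}{\E\norm{\xi^{j,0}}_*}&=h(\log(2Kj))+o(h_0),\\
\log\frac{\E\norm{\xi^{0,j}}_M}{\E\norm{\xi^{0,j}}_*}&=-h(\log(2Kj))+o(h_0).
\end{align*}
Together with \eqref{eq:assume} this gives
\begin{equation}\label{eq:ratio}
\Big|\log\frac{F(j,0)F_*(0,j)}{F(0,j)F_*(j,0)}-2h(\log(2Kj))\Big|\le2(1-\kappa)h_0+o(h_0).
\end{equation}

For each integer $i$ with $K^2\le e^{i\Delta}/(2K)\le K^4$, let $j_i=\lceil e^{i\Delta}/(2K)\rceil$. Then $\log(2Kj_i)=i\Delta+O(K^{-2})$. So the $j_i$ increase strictly, and
$$
h(\log(2Kj_i))=(-1)^ih_0+O(\delta K^{-2})=(-1)^ih_0+o(h_0).
$$
By \eqref{eq:Fstar} and the line after it, the four values of $F$ and $F_*$ in \eqref{eq:ratio} are at least $1$. Therefore
\begin{equation}\label{eq:sign}
(-1)^if(j_i)\ge\kappa h_0\ge c\,\delta/K .
\end{equation}
In particular $f$ has a zero between any two consecutive $j_i$.

\emph{Step 4. Counting the zeros.} Let $j_*$ be the $j_i$ for which $i\Delta$ is closest to $\log(2K^4)$. Then $j_*\le2K^3$. Put $s_0=\lfloor(\log K)/\Delta\rfloor-1$. By Step 3 we can choose $s_0$ distinct zeros of $f$ on each side of $j_*$, such that the $s$-th zero $z$ on either side satisfies
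$$
\Big|\log\frac{z-2}{j_*-2}\Big|\le s\Delta+O(K^{-2})\le(s+1)\Delta .
$$
At the point $j_*$, the Blaschke factor of this zero for the half-plane $\re z>2$ has modulus
$$
\frac{|j_*-z|}{j_*+z-4}=\tanh\Big(\frac12\Big|\log\frac{z-2}{j_*-2}\Big|\Big)\le\tanh\frac{(s+1)\Delta}2 .
$$
Let $P$ be the product of these $2s_0$ moduli. The function $\log\coth(u/2)=2\sum_{d\text{ odd}}e^{-du}/d$ is decreasing, and its integral over $(0,\infty)$ is $\pi^2/4$. As $\Delta\to0$ and $s_0\Delta\to\infty$,
$$
\log\frac1P\ge\frac2\Delta\int_{2\Delta}^{s_0\Delta}\log\coth\frac u2\,du=\Big(\frac{\pi^2}2-o(1)\Big)K\ge\big(1+\kappa-o(1)\big)\frac\Lambda2 .
$$
Divide the bounded function $f(z)/z^3$ by the finite Blaschke product and apply the maximum principle. With \eqref{eq:small} and \eqref{eq:sign} we obtain
$$
\frac{c\,\delta}K\le|f(j_*)|\le Cj_*^3K^{3/2}\,\delta\,e^{\Lambda/2}P\le CK^{11}\,\delta\,e^{-(\kappa-o(1))\Lambda/2}.
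$$
Since $K\le C\Lambda$ and $\Lambda\to\infty$, this is impossible for small $\delta$.
\end{proof}

\begin{rem}
By \eqref{eq:close}, plain Fr\'echet or stable variables have distortion at most $e^{2h_0}$ for the function $M$ of Step 1. So for this $M$ it is almost optimal to ignore the oscillation altogether.
\end{rem}

Every linear map from $\R^n$ into $L_1[0,1]$ has the form $x\mapsto\sum x_iX_i$. In the case of sums, $D_n(M)$ is therefore the infimum of the Banach--Mazur distances from $\ell_M^n$ to the $n$-dimensional subspaces of $L_1$. For the infinite-dimensional Orlicz sequence space $\ell_M$ we obtain the following.

\begin{cor}
Let $p<q$ stay in a compact subset of $(1,2)$ and let $\delta\to0$. Every $\ell_M$ with $M\in\mathcal K(p,q)$ embeds linearly into $L_1$ with distortion at most
$$
1+\Big(\frac{\pi^2}2+o(1)\Big)\frac\delta{\log(1/\delta)},
$$
and $\pi^2/2$ cannot be replaced by a smaller constant.
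\end{cor}

\begin{proof}
The law that gives the upper bound in \eqref{eq:iid} does not depend on $n$. The finitely supported sequences are dense in $\ell_M$, since $M(2t)\le2^qM(t)$ near $0$. This gives the embedding. For optimality, apply \eqref{eq:dep} with $n\ge1/\delta$.
\end{proof}

\begin{exa}
Let $0<\gamma<1$ and $n=\lceil\delta^{-\gamma}\rceil$. Under the assumptions of Theorem \ref{main}, for maxima as well as for sums,
$$
D_n^{\rm iid}(p,q)-1=\frac{\pi^2+o(1)}2\cdot\frac\delta{\log(1/\delta)},\qquad D_n(p,q)-1=\frac{\pi^2+o(1)}{4-2\gamma}\cdot\frac\delta{\log(1/\delta)} .
$$
In these dimensions no inversion formula with iid variables is asymptotically optimal, while the change of measure by $(1+S)_+$ is.
\end{exa}

\end{document}
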